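# Metric Similarity Analysis Governs the Large-Sample Agreement of Interpolating Laplace and ReLU Tangent Kernel Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrinsic similarity measures such as centred kernel alignment (CKA) have a functional meaning: they record how well *linear* decoders of two neural representations agree. We give a corresponding meaning to metric similarity analysis (MSA), which compares intrinsic geometries through the spectral ratio of pullback metrics. Take two smooth embeddings of a compact input manifold of dimension $m\ge2$. On each, interpolate the same $N$ labelled samples with the Laplace kernel or, for normalised activations, with the tangent kernel of a ReLU network of any depth. We prove three statements in the limit $N\to\infty$. *i)* Under label noise of constant variance, the disagreement of the two decoders equals the noise level times the MSA distance, up to constants that depend only on $m$. *ii)* For noiseless classification with smooth class boundaries, the spectral ratio at a point is given exactly by the range of the ratio of the two error rates over tasks located near that point. *iii)* The MSA distance vanishes if and only if the decoders make asymptotically the same mistakes on every such task. These limits depend on the representations only through the conformal classes of their pullback metrics.

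## 1 Introduction

A similarity score is most useful when it predicts what can be done with the representations being compared. For CKA [1] and related extrinsic measures this link is well understood: they quantify the average agreement of optimal linear readouts [2, 3].

Cayco-Gajic and Pellegrino [4] argue that computation is better reflected by *intrinsic* geometry, the Riemannian metric that a hidden layer induces on the input manifold. Their method, MSA, averages the spectral ratio of two such metrics, and it separates networks that extrinsic measures find nearly identical. They leave open how intrinsic geometry relates to downstream outputs.

There are reasons to doubt that MSA has such a relation. It uses only first derivatives, so it cannot tell a plane from a Swiss roll. It also ignores any pointwise rescaling of the metric, although local magnification is often regarded as the benefit of feature learning.

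Here we answer the question for a standard class of *nonlinear* decoders: interpolating kernel machines, including infinitely wide ReLU networks trained to zero loss in the kernel regime [5]. We work with smooth embeddings of a compact manifold of dimension $m\ge2$, in the limit of many samples. In this setting, **the information that MSA discards is exactly the information that the decoder ignores.**

The theoretical contributions are:

1. ***A two-sided bound.*** With label noise of constant variance, the limiting disagreement between decoders of two representations is comparable to their MSA distance (Theorem 2.3). The constants do not depend on the manifold, the input density, the widths, the target or the depth of the decoder.
2. ***An exact formula.*** The spectral ratio is determined by the asymptotic error rates of the two decoders on smooth classification tasks (Theorem 2.6).
3. ***A characterisation of zero distance.*** Two representations have MSA distance zero exactly when their decoders make asymptotically the same mistakes on all these tasks. Otherwise each is strictly better on some task (Theorem 2.7).

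We then draw consequences for extrinsic similarity measures, for rich and lazy representations, and for nearest-neighbour alignment.

### Related work

**Similarity and decoding.** The closest results are the linear-decoding interpretations of CKA, canonical correlation analysis and GULP [2, 3]. Pullback metrics also describe the discriminability of infinitesimal perturbations [6], but that interpretation involves no learning. Other work shows that representational and functional similarity can dissociate [7]. We know of no earlier theorem relating a distance between pullback metrics to the agreement of trained decoders.

**Learning curves of kernel machines.** Spigler et al. [8] relate learning exponents to intrinsic dimension. Tomasini et al. [9] derive the exponent of ridgeless Laplace regression near a class boundary, rigorously in one dimension and by scaling arguments in higher dimensions. Paccolat et al. [10] use scaling arguments to study the compression of uninformative directions. For the one-nearest-neighbour rule in Euclidean space, the error is known to be asymptotically proportional to the perimeter of the class [11]. Laplace interpolation remains sensitive to label noise in fixed dimension [12, 13]. All these works concern a single decoder, whereas our subject is the comparison of two.

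**Locality of interpolation.** Our proofs need a form of the screening effect of spatial statistics [14]. Exponential decay of interpolation weights is known for certain kernels on manifolds with quasi-uniform points [15]. Random samples have both close pairs and large holes, so we prove the required estimates directly. We borrow the use of compactly supported minorants from scattered-data approximation [16], and the conjugation argument of Combes and Thomas [17].

**Riemannian geometry of networks.** Amari and Wu [18] proposed enlarging a kernel's metric near class boundaries, and trained networks have been found to magnify these regions [19, 4]. Section 3.2 identifies which part of such warping helps an interpolating decoder.

## 2 Theoretical framework

We first fix the model and recall MSA. We then define the decoders and state the results for noisy and noiseless labels. Proofs are in the appendix.

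**Neural network model.** Throughout, $\mathcal M$ is a compact connected smooth manifold of dimension $m\ge2$. It is either closed or the closure of a Lipschitz domain in a larger manifold, such as a square. In the second case, "smooth" means smooth on a neighbourhood. Inputs are drawn from a probability measure $\mu$ with smooth positive density.

A *representation* is a smooth embedding $\varphi:\mathcal M\to\mathbb R^n$. In local coordinates its pullback metric is the symmetric positive definite (SPD) matrix $G=J^\top J$, where $J$ is the Jacobian of $\varphi$. We compare two representations $\varphi^1,\varphi^2$, of possibly different widths, with metrics $G^1,G^2$.

**Metric similarity analysis.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the generalised eigenvalues of SPD matrices $G,G'$. Following [4], set

$$d_{\rm SR}(G,G')=1-\sqrt{\lambda_m/\lambda_1},\qquad d_{\rm MSA}(\varphi^1,\varphi^2)=\int_{\mathcal M}d_{\rm SR}(G^1(p),G^2(p))\,d\mu(p).$$

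The MSA distance vanishes exactly when the metrics are *conformal*, meaning proportional at every point.

**Decoders.** Our kernels have a cusp on the diagonal.

**Definition 2.1** (Admissible kernel). A positive semidefinite kernel on $\varphi(\mathcal M)$ is *admissible* if:

- it has the form $k(z,z')=\kappa(|z-z'|)$, with $\kappa$ smooth on $[0,\operatorname{diam}\varphi(\mathcal M)]$ and $\kappa'(0)<0$;
- its reproducing kernel Hilbert space (RKHS) contains the restrictions of all polynomials.

**Proposition 2.2** (Examples). *Every Laplace kernel $e^{-|z-z'|/\ell}$ is admissible. If $|\varphi|$ is constant, so is the neural tangent kernel of a fully connected ReLU network with any positive number of hidden layers, whose input is $z$ with a positive constant appended as a bias.* [Proof: A6]

Let $(p_j,y_j)_{j=1}^N$ be independent, identically distributed examples with $p_j\sim\mu$. The *decoder* of $\varphi$ is the minimum-norm interpolant

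$$\hat f_N(p)=\sum_{i,j}k(\varphi(p),\varphi(p_i))\,(K^{-1})_{ij}\,y_j,\qquad K_{ij}=k(\varphi(p_i),\varphi(p_j)).$$

We write $\hat f^1_N,\hat f^2_N$ for the decoders of $\varphi^1,\varphi^2$ trained on the same examples. They may use different admissible kernels.

**Disagreement under label noise.** Suppose $\mathbb Ey^2<\infty$, and let $\sigma(p)^2=\operatorname{Var}(y\mid p)$. The root-mean-square disagreement at a test input is

$$D_N(p)=\big(\mathbb E\,|\hat f^1_N(p)-\hat f^2_N(p)|^2\big)^{1/2}.$$

**Theorem 2.3** (Decoder disagreement is comparable to MSA). *For each $m\ge2$ there are constants $0<c_m\le C_m<\infty$ and a pseudodistance $\delta$ on $m\times m$ SPD matrices, invariant under a common change of basis, with*

$$c_m\,d_{\rm SR}\le\delta\le C_m\,d_{\rm SR},$$

*such that the following holds. For all $\mathcal M$ and $\mu$, all representations and admissible kernels, and every label distribution with $\mathbb Ey^2<\infty$,*

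$$D_N\longrightarrow\sigma\,\delta(G^1,G^2)\qquad\text{in }L^2(\mu).$$

*In particular, if $\sigma$ is constant, then*

$$c_m\,\sigma\,d_{\rm MSA}(\varphi^1,\varphi^2)\;\le\;\lim_{N\to\infty}\int_{\mathcal M}D_N\,d\mu\;\le\;C_m\,\sigma\,d_{\rm MSA}(\varphi^1,\varphi^2).$$

[Proof: A4]

No regularity of the target is needed. For example, the last display covers every measurable binary task whose $\pm1$ labels are flipped at a constant rate.

The reason is that, with many samples, a prediction depends mostly on nearby examples. At that scale the manifold is flat, the sample is a Poisson process, and the kernel is a cone. Interpolation with a cone has no preferred length, so only the conformal class of $G(p)$ survives. The main work is to justify this picture for a kernel whose bandwidth does not shrink, and then to compare the resulting distance with $d_{\rm SR}$.

**Proposition 2.4** (Small distortions). *There is $a_m>0$ such that $\delta(I,e^S)=a_m\|S\|_F+o(\|S\|_F)$ for traceless symmetric $S\to0$. Consequently $C_m/c_m\ge\sqrt{\lfloor m/2\rfloor}$, so the constants in Theorem 2.3 must depend on $m$.* [Proof: A4]

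**Noiseless classification.** A *task* is a labelling $y=\operatorname{sign}\theta$, where $\theta$ is smooth and $d\theta\ne0$ on the class boundary $\Sigma=\{\theta=0\}$. We assume that $\Sigma$ has positive area and $\Sigma\cap\partial\mathcal M$ has zero area. For an independent test input $p_0\sim\mu$, the error rate is

$$\operatorname{err}_N(y)=\mathbb P\big(y(p_0)\hat f_N(p_0)\le0\big).$$

Let $\tilde G$ be the unique metric conformal to $G$ whose volume measure is $\mu$.

**Proposition 2.5** (Area law). *There is $b_m\in(0,\infty)$, depending only on $m$, such that for every representation, admissible kernel and task,*

$$\lim_{N\to\infty}N^{1/m}\operatorname{err}_N(y)=b_m\operatorname{Area}_{\tilde G}(\Sigma).$$

[Proof: A5]

The *relative error* $\rho(y)=\lim_N\operatorname{err}^1_N(y)/\operatorname{err}^2_N(y)$ therefore exists. Let $\mathcal T(p,r)$ be the set of tasks whose class boundary lies within distance $r$ of $p$.

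**Theorem 2.6** (The spectral ratio is a ratio of error rates). *At every interior point $p$ of $\mathcal M$,*

$$1-d_{\rm SR}(G^1(p),G^2(p))=\lim_{r\to0}\ \frac{\inf_{y\in\mathcal T(p,r)}\rho(y)}{\sup_{y\in\mathcal T(p,r)}\rho(y)}.$$

[Proof: A6]

The right-hand side involves only the performance of the two decoders. It measures how much the advantage of one representation can change from one local task to another. Averaging it over $p$ gives the MSA similarity exactly, including the square root chosen in [4].

**Theorem 2.7** (Zero MSA distance is functional equivalence). *For two representations with admissible kernels, the following are equivalent.*

1. *$d_{\rm MSA}(\varphi^1,\varphi^2)=0$.*
2. *$D_N\to0$ in $L^2(\mu)$ for every label distribution with $\mathbb Ey^2<\infty$.*
3. *$D_N\to0$ in $L^2(\mu)$ for one such distribution with $\sigma>0$ almost everywhere.*
4. *On every task, $\mathbb P\big(\operatorname{sign}\hat f^1_N(p_0)\ne\operatorname{sign}\hat f^2_N(p_0)\big)=o(\operatorname{err}^1_N(y))$.*
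5. *$\rho(y)\le1$ for every task.*

[Proof: A6]

## 3 Applications

### 3.1 Extrinsic similarity cannot replace MSA

Intrinsic and extrinsic similarity can differ by an arbitrary amount [4]. The theorems show which of the two our decoders eventually follow.

**Corollary 3.1.** *Let $\varphi,\psi$ be representations and let $\epsilon>0$. There is a representation $\varphi'$, uniformly within $\epsilon$ of $\psi$ padded with zeros, such that the pair $(\varphi',\varphi)$ satisfies all five conditions of Theorem 2.7.* [Proof: A6]

For small $\epsilon$, linear CKA and Procrustes report that $\varphi'$ and $\psi$ are almost identical. Yet with enough samples, the Laplace decoder of $\varphi'$ reproduces the mistakes of the unrelated representation $\varphi$.

### 3.2 Which warping benefits a rich representation

Suppose that, along a class boundary, $\varphi^1$ stretches the normal direction of $\varphi^2$ by a constant factor $\Lambda$ and the tangential directions by a constant factor $\Lambda'$. Proposition 2.5 gives

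$$\rho(y)=(\Lambda'/\Lambda)^{(m-1)/m}.$$

Asymptotically, this is the same as multiplying the sample size by $(\Lambda/\Lambda')^{m-1}$. Isotropic magnification ($\Lambda=\Lambda'$) has no leading-order effect, however much it increases the volume element. For these decoders, the gain from warping comes entirely from anisotropy.

### 3.3 Nearest-neighbour alignment

Mutual nearest-neighbour alignment is a main tool in studies of representational convergence [20, 21]. Let $A_N$ be the expected fraction of the $L$ nearest training neighbours of a test input that the two representations share.

**Proposition 3.2.** *For fixed $L\ge1$, the limit of $A_N$ exists, and*

$$c_{m,L}\,d_{\rm MSA}(\varphi^1,\varphi^2)\le1-\lim_{N\to\infty}A_N\le mL\,d_{\rm MSA}(\varphi^1,\varphi^2),$$

*where $c_{m,L}>0$ depends only on $m$ and $L$.* [Proof: A6]

Thus a statistic that needs neither Jacobians nor coordinates recovers MSA up to constants, in expectation and in the large-sample limit.

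## 4 Discussion

**Summary.** For interpolating decoders with admissible kernels and many samples, MSA plays the role that CKA plays for linear readouts. It bounds disagreement under label noise from both sides, and it has an exact expression in terms of classification errors.

**Limitations.** The results are asymptotic and give no rate. The sample must resolve the embedding, which can be very expensive when $m$ is large or the manifold is tightly folded. The representations must be smooth and injective, which excludes ReLU encoders, although the decoder may be a ReLU network. We do not treat decoders that are regularised or that learn features.

**Future work.** A ridge penalty introduces a length scale, so we expect regularised decoders to detect the conformal factor as well. It would also be useful to find the sample size at which intrinsic geometry takes over from extrinsic geometry.

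# Appendix

## A1 Kernel estimates

### A1.1 Conventions

While discussing one representation, we identify $\mathcal M$ with its image in $\mathbb R^n$. The Euclidean distance $|p-q|$ is comparable to geodesic distance, and

$$c\,r^m\le\mu(B(p,r))\le C\,r^m\qquad(p\in\mathcal M,\ r\le\operatorname{diam}\mathcal M).\tag{A1}$$

Constants $c,C$ may depend on $\mathcal M,\mu,\varphi,k$, and in A5 on the task. They never depend on $N$ or on the parameter $\tau$ below. Rescaling $k$ does not change the decoder, so we take $\kappa'(0)=-1$. We write $h=N^{-1/m}$, $\beta=(m+1)/2$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

We compare $k$ with the short-range kernels

$$k_\tau(z)=\tau^{-1}e^{-\tau|z|}=\int e^{i\xi\cdot z}S_\tau(\xi)\,d\xi,\qquad S_\tau(\xi)=c_n(\tau^2+|\xi|^2)^{-(n+1)/2}.$$

For $F(z)=\int e^{i\xi\cdot z}\hat F(\xi)\,d\xi$, put $[F]_\tau^2=\int|\hat F|^2/S_\tau$. The RKHS norm $\|f\|_{k_\tau}$ on $\mathcal M$ is the minimum of $[F]_\tau$ over extensions $F$ of $f$.

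We use these standard facts about Sobolev spaces [22, 23]:

- For $a>0$, restriction maps $H^{a+(n-m)/2}(\mathbb R^n)$ boundedly onto $H^a(\mathcal M)$. In particular $\|\cdot\|_{k_1}$ is equivalent to the $H^\beta(\mathcal M)$ norm.
- The spaces $H^a(\mathcal M)$ satisfy the interpolation inequalities and Rellich's compactness theorem.
- There is an extension operator across a Lipschitz boundary that is bounded on every $H^a$ with $a\ge0$.

### A1.2 Comparison of norms

**Lemma A1.** *The norms $\|\cdot\|_k$ and $\|\cdot\|_{k_1}$ are equivalent. For each $\epsilon>0$ there is $C_\epsilon$ such that, for all $\tau\ge C_\epsilon$ and $f\in H^\beta(\mathcal M)$,*

$$(1+\epsilon)^{-1}\|f\|_k^2\le\|f\|_{k_\tau}^2\le(1+\epsilon)\|f\|_k^2+C_\epsilon\tau^{m+1}\|f\|^2.$$

*Proof.* We first establish two cruder bounds for $\tau\ge1$:

$$\|f\|\le C\tau^{-\beta}\|f\|_{k_\tau},\qquad\|f\|_{k_\tau}\le C\big(\|f\|_{H^\beta}+\tau^\beta\|f\|\big).\tag{A2}$$

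By (A1) and the Schur test, the integral operator of $k_\tau$ on $L^2(\mu)$ has norm at most $C\tau^{-m-1}$. This is the first bound.

For the second, note that $[F]_\tau\asymp\|F\|_{H^{(n+1)/2}}+\tau^{(n+1)/2}\|F\|_{L^2(\mathbb R^n)}$. Smooth cutoffs and local diffeomorphisms therefore act boundedly, uniformly in $\tau$. After extending across the boundary and using a partition of unity, we may take the manifold to be $\mathbb R^m\times\{0\}$. The extension

$$F(x,x')=\int e^{ix\cdot\xi}\hat f(\xi)\,e^{-|x'|^2(\tau^2+|\xi|^2)}d\xi$$

has $[F]_\tau^2=C\int|\hat f|^2(\tau^2+|\xi|^2)^\beta d\xi$, which gives the bound.

*The case $k=k_1$.* The lower bound holds because $S_\tau\le S_1$. For the upper bound, let $F$ extend $f$ with $[F]_1=\|f\|_{k_1}=1$. Put $\Lambda_j=2^j\tau/\epsilon$ for $j\ge0$, and split $F=F_j^-+F_j^+$ into frequencies below and above $\Lambda_j$. Then

$$[F_j^+]_\tau^2\le(1+\epsilon^2)^{(n+1)/2},\qquad\|F_j^-\|_{H^{\beta+1}(\mathcal M)}\le C\Lambda_j.$$

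Interpolation gives $\|F_j^-\|_{H^\beta(\mathcal M)}\le C(\Lambda_j^\beta\|F_j^-\|)^{1/(\beta+1)}$. By (A2) and Young's inequality,

$$\|F_j^-\|_{k_\tau}\le\epsilon+C_\epsilon\Lambda_j^\beta\|f\|+C_\epsilon\Lambda_j^\beta\|F_j^+\|.\tag{A3}$$

Let $g_i$ be the $[\cdot]_1$ norm of the part of $F$ with frequencies in $[\Lambda_i,\Lambda_{i+1})$, so that $\sum g_i^2\le1$. Applying the first bound of (A2) to that part, with parameter $\Lambda_i$, gives

$$\Lambda_j^\beta\|F_j^+\|\le C\sum_{i\ge j}2^{-(i-j)\beta}g_i.$$

These numbers have bounded $\ell^2$ norm as a sequence in $j$. Hence the last term of (A3) is at most $\epsilon$ for some $j$ bounded in terms of $\epsilon$ alone. For that $j$ we obtain $\|f\|_{k_\tau}\le1+C\epsilon+C'_\epsilon\tau^\beta\|f\|$. Squaring and renaming $\epsilon$ proves the claim.

*General $k$.* Extend $\kappa(r)-e^{-r}$ to a smooth compactly supported function $\chi$ on $[0,\infty)$. Since $\chi'(0)=0$, Taylor expansion at zero shows that the Fourier transform of $\chi(|z|)$ is $O((1+|\xi|)^{-n-2})$.

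Let $V=H^\beta(\mathcal M)$, and let $\mathcal K,\mathcal K_1:V'\to V$ be the operators with kernels $k,k_1$. The operator $\mathcal K_1$ is the Riesz isomorphism for $\|\cdot\|_{k_1}$. By the trace theorem, $\mathcal K-\mathcal K_1$ maps boundedly into $H^{\beta+1}(\mathcal M)$, so it is compact.

For every polynomial $f$ we have $|\nu(f)|^2\le\|f\|_k^2\,\nu(\mathcal K\nu)$. This holds first for finite combinations $\nu$ of point masses, and then for all $\nu\in V'$ by density. Polynomials are dense in $V$, so $\mathcal K$ is injective. By the Fredholm alternative it is an isomorphism. Thus $\langle\mathcal K^{-1}f,f\rangle$ defines an equivalent squared norm on $V$ with reproducing kernel $k$, and it equals $\|f\|_k^2$.

Finally, $\mathcal K^{-1}-\mathcal K_1^{-1}$ is compact. Ehrling's inequality gives

$$\big|\,\|f\|_k^2-\|f\|_{k_1}^2\big|\le\epsilon\|f\|_{k_1}^2+C_\epsilon\|f\|^2.$$

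Combine this with the case $k=k_1$. For the lower bound, use (A2) to absorb the last term when $\tau$ is large. ∎

### A1.3 Gram matrices

For distinct points $z_0,\dots,z_N$, let $K$ be the Gram matrix, $Q=K^{-1}$ and $\alpha=Qy$. Let $d_j$ be the distance from $z_j$ to its nearest neighbour. Then $y^\top Qy$ is the least squared RKHS norm of an interpolant.

By block inversion, the prediction at $z_0$ from the other points is $\sum_{j\ge1}w_jy_j$. Its weights and residual are

$$w_j=-Q_{0j}/Q_{00},\qquad e:=y_0-\sum_{j\ge1}w_jy_j=\alpha_0/Q_{00}.\tag{A4}$$

Moreover, $1/Q_{00}$ is the conditional variance at $z_0$, given the other points, of a Gaussian field with this covariance kernel. For $k_\tau$ it is at most $2\min(d_0,1/\tau)$.

**Lemma A2.** *Take the kernel $k_\tau$ with $\tau>0$, and put $\varrho_j=\min(d_j,1/\tau)$. With constants depending only on $n$:*

*(a) $K\succeq c\operatorname{diag}(\varrho_j)$.*

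*(b) $|Q_{ij}|\le C(\varrho_i\varrho_j)^{-1/2}e^{-c\tau|z_i-z_j|}$.*

*(c) With $X=\{z_2,\dots,z_N\}$, we have $|1-w_1|^2\le C|z_0-z_1|/\min(\operatorname{dist}(z_1,X),1/\tau)$.*

*Proof.* By scaling, take $\tau=1$.

(a) Let $\psi$ be smooth and positive definite, with $\psi(0)=1$ and $\psi(z)=0$ for $|z|\ge1$. The Fourier transform of $\int_0^1\psi(z/t)\,dt$ is $\int_0^1t^n\hat\psi(t\xi)\,dt\le CS_1(\xi)$. In the positive semidefinite matrix $\psi((z_i-z_j)/t)$, each index with $d_j\ge t$ forms a block of its own. Therefore

$$C\alpha^\top K\alpha\ge\int_0^1\sum_{j:\,d_j\ge t}\alpha_j^2\,dt=\sum_j\varrho_j\alpha_j^2.$$

(b) For small $v\in\mathbb R^n$, the function $e^{v\cdot z}k_1(z)$ has transform $S_1(\xi+iv)=S_1(\xi)(1+O(|v|))$, uniformly in $\xi$. So for $|v|\le c$, the matrix $K^v_{ij}=e^{v\cdot(z_i-z_j)}K_{ij}$ satisfies $\alpha^\top K^v\alpha\ge\frac12\alpha^\top K\alpha$. By (a),

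$$(\varrho_i\varrho_j)^{1/2}|((K^v)^{-1})_{ij}|\le C.$$

Since $((K^v)^{-1})_{ij}=e^{v\cdot(z_i-z_j)}Q_{ij}$, it remains to take $v$ in the direction of $z_i-z_j$.

(c) Let $\Gamma$ be the conditional covariance given $X$. Then $w_1=\Gamma_{01}/\Gamma_{11}$. Cauchy–Schwarz gives $|\Gamma_{11}-\Gamma_{01}|^2\le2|z_0-z_1|\,\Gamma_{11}$. Part (a), applied to $X\cup\{z_1\}$, gives $\Gamma_{11}\ge c\min(\operatorname{dist}(z_1,X),1)$. ∎

By Lemma A1, part (a) and the conditional variance bound also hold for $k$, with $\tau=1$ and different constants.

## A2 Localisation of the decoder

Let $(p_j,y_j)_{j\ge0}$ be independent and identically distributed, with $p_0$ the test point. The law of the labels may depend on $N$. Put $r_j=\min(d_j,h)$ and

$$M_b=\sum_{j=0}^N(h/r_j)^{1/2}e^{-b|p_j-p_0|/h}\qquad(b>0).$$

Uniformly in $N$ and $p_0$,

$$\mathbb E\big[(h/r_0)^{3/2}+(d_0/h)^6\mid p_0\big]\le C,\qquad\mathbb E\big[M_b^{5/2}\mid p_0\big]\le C_b.\tag{A5}$$

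To see this, use (A1), the inequality $3/2<m$, and

$$(h/r_j)^{3/2}\le1+\sum_{i\ne j}(h/|p_i-p_j|)^{3/2}\mathbf 1_{|p_i-p_j|<h}.$$

Together with $\mathbb P(d_0>th\mid p_0)\le e^{-ct^m}$, these give the first bound. They also show that $A=\sum_j(h/r_j)^{3/2}e^{-b|p_j-p_0|/h}$ has bounded mean. The sum $B=\sum_je^{-b|p_j-p_0|/h}$ has bounded moments of all orders, since its terms are conditionally independent, lie in $[0,1]$ and have bounded total mean. Hölder's inequality gives $M_b\le A^{1/3}B^{2/3}$, and then the second bound.

**Lemma A3** (Residuals). *Use $k$, or $k_\tau$ with $1\le\tau\le1/h$. Let $\mathcal E$ be the expectation of $y^\top Qy$ for $N+2$ examples. For $t\ge1$,*

$$\mathbb Ee^2\le Ch^{m+1}\mathcal E,\qquad\mathbb E[e^2\mathbf 1_{d_0\ge th}]\le Ct^{1-m}h^{m+1}\mathcal E.$$

*Always $h^{m+1}\mathcal E\le C\,\mathbb Ey_0^2$. If $y_j=f(p_j)$, then $\mathcal E$ is also at most the squared RKHS norm of $f$.*

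*Proof.* The last two claims follow from Lemma A2(a) with (A5), and from minimality. Put $\eta_j=\varrho_j\alpha_j^2$. Lemma A2(a) gives $\sum\eta_j\le Cy^\top Qy$. This energy increases when an example is added, so exchangeability gives $\mathbb E\eta_0\le Ch^m\mathcal E$ with either $N+1$ or $N+2$ examples.

On $\{d_0<h\}$, (A4) gives $e^2\le Ch\eta_0$. It therefore suffices to prove the second bound.

We do this by inserting a point into the hole around $p_0$. Let $T$ be the distance from $p_0$ to $X=\{p_1,\dots,p_N\}$, and let $H$ be the event $T/4\le|p_{N+1}-p_0|\le T/3$. By connectedness and (A1), its probability given the examples $0,\dots,N$ is at least $cT^m$.

On $H$, the points $p_0$ and $p_{N+1}$ are each other's unique nearest neighbours. Compute $\alpha,\varrho,\eta$ using all $N+2$ points. Eliminating $X$ from the linear system gives

$$e=\Gamma_{00}\alpha_0+\Gamma_{0,N+1}\alpha_{N+1},$$

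where $\Gamma$ is the conditional covariance given $X$. Both entries are at most $C\min(T,1/\tau)\le C\varrho_0=C\varrho_{N+1}$ in absolute value. Hence $e^2\le CT(\eta_0+\eta_{N+1})$ on $H$, and

$$\mathbb E[e^2\mathbf 1_{T\ge th}]\le C\,\mathbb E[T^{-m}e^2\mathbf 1_H\mathbf 1_{T\ge th}]\le C(th)^{1-m}\,\mathbb E[(\eta_0+\eta_{N+1})\mathbf 1_H].$$

By exchangeability, specifying the index of a point's unique nearest neighbour costs a factor $1/(N+1)$. The last expectation is therefore at most $2\,\mathbb E\eta_0/(N+1)\le Ch^{2m}\mathcal E$. ∎

In particular,

$$\mathbb E\|\hat f_N\|^2\le C\,\mathbb Ey_0^2.\tag{A6}$$

For $0<s\le1$, a superscript $s$ will indicate the kernel $k_{s/h}$, whose range is $1/s$ sample spacings. For a nonempty Borel set $U\subset\mathcal M$, let $U^h$ be its $h$-neighbourhood.

**Proposition A4** (Localisation). *Define*

$$\varepsilon(s)=\limsup_{N\to\infty}\ \sup\frac{\mathbb E\|\hat f_N-\hat f_N^s\|^2}{\mu(U^h)},$$

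*where the supremum is over all $U$ and all label laws with $|y_j|\le\mathbf 1_U(p_j)$. Then $\varepsilon(s)\to0$ as $s\to0$.*

*Proof.* Work with the $N+1$ points $p_0,\dots,p_N$, and let $\mathsf R=\operatorname{diag}(r_j)$. Fix $\epsilon\in(0,1)$. For large $N$, Lemmas A1 and A2(a) give

$$0\preceq\Delta:=(1+\epsilon)Q^s-Q\preceq C\mathsf R^{-1}.$$

Apply the upper bound of Lemma A1 to the $k$-interpolant of these points, and use (A6). For every label law,

$$h^{m+1}\,\mathbb E\,y^\top\Delta y\le C(\epsilon+C_\epsilon s^{m+1})\,\mathbb Ey_0^2.\tag{A7}$$

Take $s$ so small that $C_\epsilon s^{m+1}\le\epsilon$. Put

$$a=r_0\alpha_0,\qquad a^s=r_0\alpha_0^s,\qquad\gamma=r_0|Q_{00}-Q^s_{00}|\le C.$$

We claim that

$$\mathbb E(a-a^s)^2\le C\epsilon\,\mathbb Ey_0^2,\qquad\mathbb E[\gamma\mid p_0]\le C\epsilon\quad\text{a.e.}\tag{A8}$$

The first bound follows from (A7) and exchangeability, because $\alpha^s-\alpha=\Delta y-\epsilon Q^sy$, $\Delta\mathsf R\Delta\preceq C\Delta$ and $Q^s\mathsf RQ^s\preceq CQ^s$. For the second, apply (A7) to labels $\pm\mathbf 1_E(p_j)$ with independent fair signs. This gives $h\,\mathbb E[\Delta_{00}\mathbf 1_E(p_0)]\le C\epsilon\mu(E)$ for every Borel set $E$. Now use $\gamma\le h\Delta_{00}+C\epsilon$.

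Next let $|y_j|\le\mathbf 1_U(p_j)$. Choose a second pair $(\epsilon',s')$ for which (A8) holds. On $\{d_0<th\}$, both $1/Q_{00}$ and $1/Q^s_{00}$ are at most $Ctr_0$. So (A4) gives

$$|e-e^s|\le Ct|a-a^s|+Ct^2\gamma|a|\le Ct|a-a^s|+Ct^2|a-a^{s'}|+Ct^2\gamma|a^{s'}|.$$

By Lemma A2(b), $|a^{s'}|\le CM_b\,e^{-b\operatorname{dist}(p_0,U)/h}$ for some $b=b(s')>0$. Hölder's inequality, (A5) and (A8) give

$$\mathbb E[\gamma^2M_b^2\mid p_0]\le C_{s'}\epsilon^{1/5}.$$

A covering argument using (A1) gives $\mu(U^{\ell h})\le C\ell^m\mu(U^h)$ for $\ell\ge1$. Therefore $\int e^{-2b\operatorname{dist}(p,U)/h}d\mu\le C_{s'}\mu(U^h)$.

Using Lemma A3 on $\{d_0\ge th\}$, we conclude that

$$\mathbb E\|\hat f_N-\hat f_N^s\|^2=\mathbb E(e-e^s)^2\le C\big(t^{1-m}+t^2\epsilon+t^4\epsilon'+t^4C_{s'}\epsilon^{1/5}\big)\mu(U^h).$$

Choose $t$ large, then $\epsilon'$ small (which fixes $s'$), and finally $\epsilon$ small. ∎

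## A3 The Poisson limit

Let $\Pi$ be a unit-intensity Poisson process on $\mathbb R^m$. We use the Mecke formula [24]: for nonnegative measurable $F$,

$$\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb EF(x,\Pi)\,dx.$$

For $x\in\Pi$, let $r_x$ be the minimum of $1$ and its nearest-neighbour distance. Write $\langle x\rangle=1+|x|$ and $|x|_G^2=x^\top Gx$. Since $m\ge2$, the Mecke formula gives

$$\sum_{x\in\Pi}r_x^{-1}\langle x\rangle^{-m-1}<\infty\quad\text{almost surely.}\tag{A9}$$

**Lemma A5.** *(a) Whenever (A9) holds, for every SPD matrix $G$ and $z\notin\Pi$ there is a unique $w_G^z\in\ell^1(\Pi)$ with*

$$\sum_{x\in\Pi}w_G^z(x)\,e^{-|x-x'|_G}=e^{-|z-x'|_G}\qquad(x'\in\Pi).$$

*It is the $\ell^1$ limit of the prediction weights for increasing finite truncations of $\Pi$.*

*(b) Take a chart centred at an interior point $p$, in which $\mu$ has density one at the origin. Fix $z$ and $s$, place the test point at $hz$, and order the training points by distance from $p$. The rescaled points $p_j/h$ and the weights $w_j^s$ converge jointly in law, in $(\mathbb R^m)^{\mathbb N}\times\ell^1$, to $\Pi$ and $w^z_{s^2G(p)}$. The convergence is joint over finitely many representations and values of $s$. Also, $(\sum_j|w^s_j|)^2$ is uniformly integrable, uniformly in the test point.*

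*Proof.* By (A4) and Lemma A2(b), there is $b=b(s)>0$ such that

$$\sum_{j:\,|p_j-p_0|\ge th}|w_j^s|\le C_s\,e^{-bt}M_b\qquad(t\ge0).\tag{A10}$$

(a) The same estimate and (A9) make the truncated weights relatively compact in $\ell^1$. Every limit solves the system. The difference $v$ of two solutions satisfies $\sum v(x)v(x')e^{-|x-x'|_G}=0$. The spectral density is positive, so the Fourier transform of $\sum v(x)\delta_x$ vanishes, and $v=0$.

(b) The rescaled points converge to $\Pi$ by the Poisson limit theorem. Also $|\varphi(hx)-\varphi(hx')|/h\to|x-x'|_{G(p)}$ locally uniformly. By (A10) and (A5), the weights are tight in $\ell^1$ and have the stated integrability. Every joint limit solves the system in (a), which identifies it. ∎

A *weight rule* is a measurable family $w(x;\Pi)$, indexed by $x\in\Pi$. For $q\in\{1,2\}$, define

$$|w|_q^q=\mathbb E\sum_{x\in\Pi}|w(x;\Pi)|^q.$$

If $|\det A|=1$, then $(U_Aw)(x;\Pi)=w(Ax;A\Pi)$ defines an isometry. Write $w_G=w_G^0$. Uniqueness gives $w_{A^\top GA}=U_Aw_G$.

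Now take the unit cube with the uniform measure, the identity representation, the kernel $k_1$ and independent fair signs as labels. Lemma A5 and Proposition A4 give

$$|w_{s^2I}-w_{s'^2I}|_2=\lim_N\big(\mathbb E\|\hat f_N^s-\hat f_N^{s'}\|^2\big)^{1/2}\le\sqrt{\varepsilon(s)}+\sqrt{\varepsilon(s')}.$$

By equivariance, the limit $W_G=\lim_{s\to0}w_{s^2G}$ therefore exists in $|\cdot|_2$ for every $G$, uniformly over matrices of bounded determinant. It satisfies

$$W_{tG}=W_G\quad(t>0),\qquad W_{A^\top GA}=U_AW_G\quad(|\det A|=1).\tag{A11}$$

This limit is nonzero. If $\Pi$ misses the ball of radius $2$ and $|x|$ is below a fixed constant, Lemma A2(c) gives $w_{s^2I}(x;\Pi\cup\{x\})\ge1/2$ for all $s\le1$. The Mecke formula then bounds $|w_{s^2I}|_2$ below, uniformly in $s$.

We define

$$\delta(G,G')=|W_G-W_{G'}|_2.$$

By (A11), this pseudodistance is invariant under rescaling either argument and under any common change of basis.

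## A4 Disagreement and the spectral ratio

The lower bound uses only symmetry. Its first step is an elementary instance of the decay of matrix coefficients studied by Howe and Moore [25].

**Lemma A6.** *Let $q\in\{1,2\}$, and let $(W_G)$ be any family of weight rules satisfying (A11) with $0<|W_I|_q<\infty$. Then $|W_G-W_{G'}|_q\ge c\,d_{\rm SR}(G,G')$, where $c>0$ depends only on the family and $q$.*

*Proof.* Normalise $|W_I|_q=1$. By invariance, take $G=I$ and $G'=D$ diagonal with determinant one. Let $\varkappa=\lambda_1/\lambda_m$ be its condition number, so that $\lambda_m\le\varkappa^{-1/m}$.

The measure $E\mapsto|W_I\mathbf 1_E|_q^q$ on $\mathbb R^m$ is finite and absolutely continuous. Choose a centred ball $B$ with $|W_I\mathbf 1_{B^c}|_q\le1/4$. The set $D^{1/2}B$ lies in a slab of width $O(\varkappa^{-1/(2m)})$. Hence there is $\varkappa_0>1$ such that, for $\varkappa\ge\varkappa_0$,

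$$|W_D\mathbf 1_B|_q=|W_I\mathbf 1_{D^{1/2}B}|_q\le\tfrac14+|W_I\mathbf 1_{B\cap D^{1/2}B}|_q\le\tfrac12.$$

Since $|W_I\mathbf 1_B|_q\ge3/4$, we get $|W_I-W_D|_q\ge1/4$.

If $1<\varkappa<\varkappa_0$, let $j=\lceil\log\varkappa_0/\log\varkappa\rceil$. Invariance makes the distances between consecutive powers of $D$ equal. Therefore

$$|W_I-W_D|_q\ge\frac{|W_I-W_{D^j}|_q}{j}\ge\frac{\log\varkappa}{8\log\varkappa_0}\ge\frac{d_{\rm SR}(I,D)}{4\log\varkappa_0}.\qquad∎$$

*Proof of Theorem 2.3.* Lemma A6 gives $\delta\ge c_md_{\rm SR}$.

*Upper bound.* Since $\delta\le2|W_I|_2$, it suffices to treat $\det D=1$ and $\epsilon=d_{\rm SR}(I,D)\in(0,1/2]$. Sample $N+1$ uniform points in the unit cube and put $\tau=s/h$. Let $Q,Q'$ be the inverse Gram matrices of $k_\tau(x)$ and $k_\tau(D^{1/2}x)$. All constants in this step depend only on $m$.

The spectral densities $S_\tau(\xi)$ and $S_\tau(D^{-1/2}\xi)$ have ratio in $[e^{-C\epsilon},e^{C\epsilon}]$. Hence

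$$\pm(Q'-Q)\preceq C\epsilon Q\preceq C\epsilon\mathsf R^{-1}.$$

The rows of a matrix have Euclidean length at most its operator norm. So the symmetric array

$$\pi_{ij}=r_ir_j\big(\epsilon^{-2}(Q'_{ij}-Q_{ij})^2+(Q'_{ij})^2\big)$$

has bounded row sums. Let $w_{ij}=-Q_{ij}/Q_{ii}$, and define $w'_{ij}$ likewise. Using $1/Q_{ii}\le2d_i$, $|Q'_{ii}-Q_{ii}|\le C\epsilon Q_{ii}$ and Young's inequality,

$$(w_{ij}-w'_{ij})^2\le C\epsilon^2\pi_{ij}\frac{d_i^2}{r_ir_j}\le C\epsilon^2\pi_{ij}\Big[(1+d_i/h)^6+(h/r_j)^{3/2}\Big].$$

Sum over $i\ne j$. Exchangeability and (A5) give $\mathbb E\sum_{j\ge1}(w_{0j}-w'_{0j})^2\le C\epsilon^2$. Let $N\to\infty$ using Lemma A5, and then let $s\to0$. This gives $\delta(I,D)\le C_m\epsilon$.

*Convergence.* Let $f=\mathbb E[y\mid p]$, and let $w^1_j,w^2_j$ be the prediction weights of the two decoders at $p$. Then

$$D_N(p)^2=\mathbb E\Big(\sum_j(w_j^1-w_j^2)f(p_j)\Big)^2+\mathbb E\sum_j(w_j^1-w_j^2)^2\sigma(p_j)^2.$$

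For smooth $f$, Lemma A3 shows that both noiseless decoders converge to $f$ in mean square. By (A6) and density, this extends to all $f\in L^2(\mu)$. The first term therefore tends to zero in $L^1(\mu)$.

The second term is the squared disagreement for labels $\pm\sigma(p_j)$ with independent fair signs. By (A6) and the boundedness of $\delta$, we may approximate $\sigma$ in $L^2(\mu)$ and assume it is continuous. By homogeneity, assume $\sigma\le1$.

Let $D_N^s$ be the disagreement for these labels when both decoders use $k_{s/h}$. Proposition A4 gives $\lim_{s\to0}\limsup_N\|D_N-D_N^s\|=0$. At interior points, Lemma A5 gives the bounded convergence

$$D_N^s(p)\longrightarrow\sigma(p)\,|w_{s^2G^1(p)}-w_{s^2G^2(p)}|_2.$$

As $s\to0$, the right-hand side converges uniformly to $\sigma\,\delta(G^1,G^2)$. ∎

*Proof of Proposition 2.4.* The map $G\mapsto W_G$ is locally Lipschitz with values in a Hilbert space. By Rademacher's theorem it is differentiable somewhere, and by (A11) it is differentiable everywhere. The squared norm of its derivative at $I$ is an $O(m)$-invariant quadratic form. On traceless matrices it must equal $a_m^2\|S\|_F^2$, and Lemma A6 gives $a_m>0$.

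For the last claim, compare $\operatorname{diag}(1,-1,0,\dots,0)$ with a traceless diagonal matrix having $\lfloor m/2\rfloor$ entries equal to each of $1$ and $-1$. Their small multiples give the same spectral ratio, while their Frobenius norms differ by the factor $\sqrt{\lfloor m/2\rfloor}$. ∎

## A5 Classification

*Proof of Proposition 2.5.* Write $G=\omega^2\tilde G$. Let $\mathsf d(p)$ be the signed $\tilde G$-distance to $\{\theta=0\}$, computed in a neighbourhood of $\mathcal M$ if there is a boundary.

**Step 1: reduction to a boundary layer.** Fix a smooth odd nondecreasing function $\zeta$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $R\ge1$ put $v_R(t)=\operatorname{sign}t-\zeta(t/R)$. Then

$$y=\zeta(\mathsf d/Rh)+v_R(\mathsf d/h).$$

For large $N$, the first term has squared $H^j$ norm at most $C_j(Rh)^{1-2j}$ for every integer $j\ge1$. By interpolation, its squared $H^\beta$ norm is at most $C(Rh)^{-m}$. By Lemma A3, its mean squared residual is at most $ChR^{-m}$.

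The second term is supported in a set $U$ with $\mu(U^h)\le CRh$. Let $e_{s,R}$ be its residual for the kernel $k_{s/h}$, and let $e$ be the residual of $y$ for $k$. Proposition A4 gives

$$\limsup_Nh^{-1}\mathbb E(e-e_{s,R})^2\le C\big(R^{-m}+R\,\varepsilon(s)\big).\tag{A12}$$

**Step 2: the limiting field.** Define

$$u_{s,R}(z)=\sum_{x\in\Pi}w^z_{s^2I}(x)\,v_R(x_1),\qquad Z_{s,R}(z)=v_R(z_1)-u_{s,R}(z).$$

These fields are jointly stationary in the directions parallel to $\{z_1=0\}$. For such fields put $\|Z\|_*^2=\int_{\mathbb R}\mathbb EZ(t\mathbf e_1)^2dt$.

At an interior point $q\in\Sigma$, choose coordinates with first coordinate $\mathsf d$ and $\tilde G(q)=I$. In tubular coordinates $(q,th)$, the measure $\mu$ is $h(1+o(1))\,dt\,dA_{\tilde G}(q)$. By (A10), the conditional mean of $e_{s,R}^2$ is at most $C_{s,R}\,e^{-c_s|\mathsf d(p_0)|/h}$. Lemma A5 and dominated convergence now give

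$$h^{-1}\mathbb E\,\Psi(y_0e_{s,R})\longrightarrow\int_\Sigma\int_{\mathbb R}\mathbb E\,\Psi\big(\operatorname{sign}(t)\,Z_{s\omega(q),R}(t\mathbf e_1)\big)\,dt\,dA_{\tilde G}(q)\tag{A13}$$

for every continuous $\Psi$ with $|\Psi(a)|\le C|a|^2$. The same holds for vectors of residuals with several values of $(s,R)$, and for several representations that share $\tilde G$.

Apply (A12) and (A13) to the centred unit cube with $\Sigma=\{x_1=0\}$, taking $\Psi$ to be a squared difference. They show that $Z_{s,R}$ is Cauchy as $s\to0$ and then $R\to\infty$. There is thus a field $Z$, depending only on $m$, with

$$\lim_{R\to\infty}\limsup_{s\to0}\|Z_{s,R}-Z\|_*=0.\tag{A14}$$

Put $u(z)=\operatorname{sign}z_1-Z(z)$. Choose $s_\ell\le1$ and $R_\ell\to\infty$ for which the errors $\|Z_{s_\ell,R_\ell}-Z\|_*$ are summable. Since $v_R=\operatorname{sign}$ on $[-R/2,R/2]$, almost surely $u_\ell:=u_{s_\ell,R_\ell}$ converges to $u$ almost everywhere and in $L^2_{\rm loc}$.

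**Step 3: the zero set of $u$ is null.** We show that $u$ is almost surely real analytic on $\mathbb R^m\setminus\Pi$.

Fix $\ell$. By Lemma A2(b) and (A9), the interpolation coefficients of finite truncations of $\Pi$ grow at most polynomially in $|x|$, uniformly in the truncation. Passing to a subsequential limit and using (A4) gives

$$u_\ell(z)=\sum_{x\in\Pi}\alpha_{\ell,x}\,k_{s_\ell}(z-x),\qquad|\alpha_{\ell,x}|\le Cr_x^{-1}\,|Z_{s_\ell,R_\ell}(x;\Pi\setminus\{x\})|.$$

By the Mecke formula,

$$\mathbb E\sum_{x\in\Pi}\langle x\rangle^{-m}Z_{s_\ell,R_\ell}(x;\Pi\setminus\{x\})^2\le C\|Z_{s_\ell,R_\ell}\|_*^2\le C.$$

Fatou's lemma and (A9) then show that, almost surely, $\sum_x|\alpha_{\ell,x}|\langle x\rangle^{-2m-1}$ is bounded along a subsequence.

For real $x\ne0$, the function $k_s-1/s$ extends holomorphically to the complex ball of radius $|x|/4$ about $x$. It is bounded there by $2|x|$, uniformly in $s$, because $\sqrt{z\cdot z}$ has positive real part. By Cauchy's estimates, its derivatives of order $2m+2$ are at most $C|x|^{-2m-1}$ on the ball of half that radius.

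Along the subsequence, the derivatives of $u_\ell$ of order $2m+2$ are therefore uniformly bounded holomorphic functions near each point outside $\Pi$. By Montel's theorem, the corresponding distributional derivatives of $u$ are analytic there. Hence $u$ is analytic there, after modification on a null set.

The set $\mathbb R^m\setminus\Pi$ is connected. Also $u\not\equiv0$, since $Z$ is almost surely square integrable on $\mathbb R\times[0,1]^{m-1}$ and $\operatorname{sign}z_1$ is not. So $\{u=0\}$ is almost surely Lebesgue null.

**Step 4: passage to the error rate.** Define

$$b_m=\int_{\mathbb R}\mathbb P\big(\operatorname{sign}(t)\,u(t\mathbf e_1)\le0\big)\,dt\le\|Z\|_*^2<\infty.$$

Let $\Psi$ be bounded and Lipschitz, and zero on $(-\infty,1/2]$. Then $|\Psi(a)-\Psi(a')|\le C(|a|+|a'|)\,|a-a'|$. By Cauchy–Schwarz and (A12)–(A14),

$$h^{-1}\mathbb E\,\Psi(y_0e)\longrightarrow\operatorname{Area}_{\tilde G}(\Sigma)\int_{\mathbb R}\mathbb E\,\Psi\big(\operatorname{sign}(t)Z(t\mathbf e_1)\big)\,dt.\tag{A15}$$

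A classification error is the event $y_0e\ge1$. Approximate its indicator from above and below by such functions $\Psi$. The limiting set $\{\operatorname{sign}(t)Z=1\}=\{u=0\}$ is null by Step 3 and stationarity, and $\{|Z|\ge1/2\}$ has finite measure. Thus $h^{-1}\operatorname{err}_N\to b_m\operatorname{Area}_{\tilde G}(\Sigma)$.

**Step 5: $b_m>0$.** Adding a training point $x$ changes the prediction at $z$ by the weight of $x$ times the previous residual at $x$. Apply Lemma A2(c) to finite truncations of $\Pi$, and pass to the limits in the truncation and in $\ell$. Almost surely, for almost all $x,z$ in the unit ball,

$$|u(z;\Pi\cup\{x\})-\operatorname{sign}x_1|\le|u(z;\Pi)-u(x;\Pi)|+C\big(1+|u(x;\Pi)|\big)\sqrt{\frac{|z-x|}{\min(1,\operatorname{dist}(x,\Pi))}}.$$

The limit is legitimate because, by the Mecke formula, an almost sure property of $\Pi$ also holds almost surely for $\Pi\cup\{x\}$, for almost every $x$.

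By Step 3, $u(\cdot\,;\Pi)$ is continuous near the origin. The right-hand side is therefore less than one when $x,z$ lie in a sufficiently small random ball about the origin. Taking $x_1<0<z_1$, we find that $u(\cdot\,;\Pi\cup\{x\})$ has the wrong sign on a set of positive measure, for a set of $x$ of positive measure. If $b_m$ were zero, the same consequence of the Mecke formula would forbid this. ∎

## A6 Remaining proofs

*Proof of Theorem 2.6.* By Proposition 2.5, $\rho(y)=\operatorname{Area}_{\tilde G^1}(\Sigma)/\operatorname{Area}_{\tilde G^2}(\Sigma)$. Choose coordinates with $\tilde G^2(p)=I$ and $\tilde G^1(p)=\operatorname{diag}(\tilde\lambda_i)$. The $\tilde\lambda_i$ are proportional to the generalised eigenvalues $\lambda_i$. Their product is one, since the two metrics have the same volume measure.

Within distance $r$ of $p$, the ratio of the two area elements of a hypersurface with Euclidean unit normal $\nu$ is

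$$(1+O(r))\Big(\sum_i\nu_i^2/\tilde\lambda_i\Big)^{1/2}.$$

Up to the factor $1+O(r)$, it follows that $\rho(y)\in[\tilde\lambda_1^{-1/2},\tilde\lambda_m^{-1/2}]$ for all $y\in\mathcal T(p,r)$. Both endpoints are approached by ellipsoids that are very thin in the corresponding coordinate direction. The limiting ratio is $\sqrt{\tilde\lambda_m/\tilde\lambda_1}=1-d_{\rm SR}(G^1(p),G^2(p))$. ∎

*Proof of Theorem 2.7.* Theorem 2.3 gives 1 ⇒ 2 ⇒ 3 ⇒ 1.

1 ⇒ 4. Here $\tilde G^1=\tilde G^2$. Apply the vector form of (A13) to the squared difference of the two residuals. With (A12) and (A14), this gives $\mathbb E\|\hat f^1_N-\hat f^2_N\|^2=o(h)$. For $0<\epsilon<1/4$, the probability that the signs differ is at most

$$\mathbb P(|\hat f^1_N(p_0)|\le\epsilon)+\epsilon^{-2}\,\mathbb E\|\hat f^1_N-\hat f^2_N\|^2.$$

After division by $h$, (A15) bounds the upper limit by $\operatorname{Area}_{\tilde G^1}(\Sigma)\int\mathbb P(|u(t\mathbf e_1)|\le2\epsilon)\,dt$. This tends to zero with $\epsilon$ by Step 3. Since $\operatorname{err}_N^1\asymp h$, statement 4 follows.

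4 ⇒ 5. The two error rates differ by at most the probability that the signs differ. Hence $\rho(y)=1$.

5 ⇒ 1. If $d_{\rm MSA}>0$, then $\tilde\lambda_m<1$ at some interior point. The preceding proof supplies a task with $\rho(y)>1$. ∎

*Proof of Proposition 2.2.* The Laplace RKHS on $\mathbb R^n$ is a Sobolev space. It contains every polynomial multiplied by a smooth cutoff, and the other conditions are immediate.

Now suppose $|\varphi|=a$, append the constant $b>0$, and put $r=|z-z'|$. The angle between the augmented inputs is

$$\theta_0=2\arcsin\frac{r}{2\sqrt{a^2+b^2}}.$$

It is smooth on $[0,2a]$, less than $\pi$, and has positive derivative at zero. Up to a positive factor, the tangent kernel with $i$ hidden layers is $\Theta_i$, where $\Theta_0=\cos\theta_0$ and [5, 26]

$$\pi\cos\theta_i=\sin\theta_{i-1}+(\pi-\theta_{i-1})\cos\theta_{i-1},\qquad\Theta_i=(1-\theta_{i-1}/\pi)\,\Theta_{i-1}+\cos\theta_i.$$

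The first relation says that $1-\cos\theta_i=\int_0^{\theta_{i-1}}(1-t/\pi)\sin t\,dt$. So $\theta_i$ is a smooth function of $\theta_{i-1}\in[0,\pi)$, with derivative one at zero. By induction, $\Theta_i$ is smooth in $r$ and has negative derivative at zero for $i\ge1$.

Both arc-cosine functions in the recursion have nonnegative Taylor coefficients. Hence $\Theta_i$ is a power series in $\cos\theta_0=(z\cdot z'+b^2)/(a^2+b^2)$ with nonnegative coefficients. Infinitely many are positive, because of the cusp. The kernel therefore dominates a positive multiple of $(z\cdot z'+b^2)^j$ for arbitrarily large $j$, so its RKHS contains all polynomials. ∎

*Proof of Corollary 3.1.* For large $\Lambda$, the tensor $\Lambda G^\varphi-G^\psi$ is a Riemannian metric. By Nash's theorem [27], it is the pullback metric of a smooth map $(g_1,\dots,g_q)$ into some Euclidean space. Define

$$\varphi'=\Big(\psi,\ \big(\eta\cos(g_i/\eta),\ \eta\sin(g_i/\eta)\big)_{i\le q}\Big).$$

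This is an embedding with pullback metric $\Lambda G^\varphi$. It lies within $\eta\sqrt q$ of $(\psi,0)$. Take $\eta$ small and apply Theorem 2.7. ∎

*Proof of Proposition 3.2.* Let $V_G$ be the weight rule that gives weight $1/L$ to each of the $L$ points of $\Pi$ nearest to the origin in $|\cdot|_G$. Ties have probability zero, so Poisson convergence and bounded convergence give

$$1-A_N\longrightarrow\tfrac12\int_{\mathcal M}|V_{G^1(p)}-V_{G^2(p)}|_1\,d\mu(p).$$

The family $(V_G)$ satisfies (A11), so Lemma A6 gives the lower bound.

For the upper bound, let $\epsilon=d_{\rm SR}(G,G')$. By invariance we may assume that $G=I$ and $|x|\le|x|_{G'}\le|x|/(1-\epsilon)$. Let $T_j$ be the $j$th smallest Euclidean norm in $\Pi$. The two neighbour sets coincide if $T_L/T_{L+1}<1-\epsilon$. The variable $(T_L/T_{L+1})^m$ has the law of the maximum of $L$ independent uniform variables. The sets therefore differ with probability at most $1-(1-\epsilon)^{mL}\le mL\epsilon$. Integrating over $\mathcal M$ completes the proof. ∎
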